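\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newproof{pf}{Proof}

\begin{document}

\title{Critical additional reward for Q-learning agents in the repeated harmony game grows exponentially with memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Even when an additional reward for cooperation has turned a social dilemma into a harmony game, the Bellman optimality equation has solutions other than the All-C strategy. In this study, we determine how large the additional reward must be to remove all of them for $\epsilon$-greedy agents with memory length $m$ and discount factor $\gamma$. For every fixed $0<\epsilon<1$, the critical reward equals $\min\{[\epsilon(2-\epsilon)]^{-m/2},(1-\gamma)^{-1}\}$ up to powers of the logarithm of this quantity. The lower bound comes from an explicit strict symmetric solution, in which both agents have defection as their greedy action almost all the time. They then earn less than the minimax reward, although Q-learning can converge to this solution.
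\end{abstract}

\maketitle

\section{Introduction}

A direct way to promote cooperation between learning agents is to pay them for it. A sufficiently large payment produces a harmony game, in which cooperation is dominant. Komatsu \cite{Komatsu} showed that this does not settle the repeated game. For memory-1 agents without exploration noise, the Bellman optimality equation has two symmetric solutions besides All-C, namely the Win-stay Lose-shift (WSLS) and Frequent Handshake (FH) strategies. Under the latter, the agents defect at every second step. The WSLS solution survives any payment if the discount factor is close enough to 1. Actual agents, however, explore, and they may remember more than one step. It is therefore natural to ask whether a finite payment removes every nontrivial solution for such agents, however patient they are, and how large it must be.

Solutions of the Bellman optimality equation have been classified for memory 1 \cite{Usui,MeylahnJanssen}, and examples are known for longer memory \cite{Ueda}. The effect of a constant exploration rate has been analyzed in the memory-1 prisoner's dilemma \cite{Barfuss,MeylahnSchaefer}. Folk theorems hold with sufficiently long finite memory \cite{Horner,Barlo}, and Ashkenazi-Golan et al.\ \cite{Ashkenazi} showed that Q-learning with decaying exploration can attain the individually rational rewards in such theorems. On the other hand, under noisy observation, strongly symmetric equilibria can be trivial for every finite memory length \cite{Cole}. Sivachandran and Paleja \cite{Sivachandran} removed retaliatory solutions using a penalty that depends on the learned policy. To our knowledge, the size of the required payment as a function of memory has not been studied.

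This study shows that, for patient agents with exploration rate $\epsilon$ and memory length $m$, the required payment is $[\epsilon(2-\epsilon)]^{-m/2}$ up to powers of $m$. Above this scale, All-C is the only best response to any strategy. Below it, there is a strict symmetric solution in which defection is the greedy action almost always. The exponent is the Chernoff information \cite{Chernoff} between the actions of an exploring cooperator and those of an exploring defector.

We describe the model in Sec.~\ref{model} and determine the critical reward in Sec.~\ref{Bellman}. The actual play of the agents is examined in Sec.~\ref{play}, and Sec.~\ref{Summary} is a summary. The calculations that verify the explicit solution are given in \ref{values} and \ref{best_response}.

\section{Model \label{model}}

Agents A and B repeatedly choose $C$ or $D$. The reward $r_A(a,b)$ equals $R,S,T,P$ for $(a,b)=(C,C),(C,D),(D,C),(D,D)$, respectively, and $r_B(a,b)=r_A(b,a)$. As in Ref.~\cite{Komatsu}, we assume $R>T>P$ and $R>S>P$. Each agent also receives an additional reward $\sigma\ge0$ whenever it chooses $C$. A prisoner's dilemma is covered by regarding part of the payment as already included in $R$ and $S$.

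The state $s$ consists of the last $m\geq1$ joint actions, and $0\le\gamma<1$. The agents use the $\epsilon$-greedy method with a fixed $\epsilon\in(0,1)$. We write
\begin{equation}
q=\frac{\epsilon}{2},\quad p=1-q,\quad \eta=p-q,\quad \rho=2\sqrt{pq}=\sqrt{\epsilon(2-\epsilon)}<1 .
\end{equation}
A strategy $\pi_B(s)\in[0,1]$ is the probability that the greedy action of B is $D$. Thus, B actually chooses $D$ with probability $q+\eta\pi_B(s)$.

When the greedy action of B is $C$ or $D$, the immediate cost to A of choosing $D$ instead of $C$ is, respectively,
\begin{equation}
c_0=\sigma+p(R-T)+q(S-P),\qquad c_1=\sigma+q(R-T)+p(S-P).
\end{equation}
When A chooses $C$, changing the greedy action of B from $C$ to $D$ costs A
\begin{equation}
\beta=\eta(R-S),
\end{equation}
which does not depend on $\sigma$.

\section{Bellman optimality equation and the critical additional reward \label{Bellman}}

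The stationarity condition of Q-learning is
\begin{equation}
Q_A^{\ast}(s,a)=E\left[r_A(a,b)+\sigma\mathbf{1}_{\{a=C\}}+\gamma\max_{a'}Q_A^{\ast}(s',a')\right], \label{BellmanA}
\end{equation}
where $b=D$ with probability $q+\eta\pi_B(s)$ and $s'$ is the next state. A \emph{solution} consists of two Q-functions and two strategies satisfying Eq.~(\ref{BellmanA}) and its counterpart for B, such that each strategy uses only maximizers of its own Q-function. It is \emph{strict} if the maximizers are always unique. The \emph{critical additional reward} $\sigma_c(m,\gamma)$ is the infimum of the values $\sigma\geq0$ beyond which mutual All-C is the only solution. Asymmetric solutions and ties are allowed in this definition.

\subsection{Limitation on nontrivial solutions \label{limitation}}

Fix any memory-$m$ strategy $\pi_B$, and let $U(s)=E[\sum_{t\ge0}\gamma^t\pi_B(s_t)\mid s_0=s]$ when A always chooses $C$. The following lemma limits the lasting influence of the past on B.

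\begin{lem}\label{mixing}
There is a constant $K_1$, depending only on $\epsilon$, such that $\max U-\min U\le K_1\sqrt m\,\rho^{-m}$.
\end{lem}

\begin{pf}
Consider two processes starting from a maximizer $s^+$ and a minimizer $s^-$ of $U$. Following the idea of Blackwell's comparison of experiments \cite{Blackwell}, we generate both from independent signs $\xi_t=\pm1$, where $\Pr(\xi_t=1)$ is $p$ in the first process and $q$ in the second. Given the actions generated so far, let $\pi^{\pm}$ be the value of $\pi_B$ after these actions are appended to $s^{\pm}$. In both processes, let B choose $D$ with probability $q+p\pi^+-q\pi^-$ if $\xi_t=1$, and $q+p\pi^--q\pi^+$ if $\xi_t=-1$. These numbers lie in $[0,1]$, and their averages in the two processes are $q+\eta\pi^{\pm}$, as required. Given the signs, the actions have the same law in both processes.

Let $Z_t=\xi_1+\dots+\xi_t$, and let $\tau$ be the first $t$ at which $t=m$ or $|Z_t|>J+\eta t/2$, where $J\geq 1$ is chosen below. Wald's identity gives $\eta E^{\pm}\tau\le J+1+\eta E^{\pm}\tau/2$. Moreover, $U(s)-E[U(s')]=\pi_B(s)-(1-\gamma)E[U(s')]$ lies in $[-1,1]$. Hence,
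\begin{equation}
E^+[U(s^+)-U(s_\tau)]+E^-[U(s_\tau)-U(s^-)]\le E^+\tau+E^-\tau\le\frac{4(J+1)}{\eta}. \label{stopped}
\end{equation}

At least $2^m/(2\sqrt m)$ sign sequences of length $m$ have exactly $\lfloor m/2\rfloor$ positive signs. Each has probability at least $q(pq)^{m/2}$ in both processes. For a uniformly chosen one, $|EZ_t|\le1$, and Hoeffding's inequality for sampling without replacement \cite{Hoeffding} states that $\Pr(|Z_t-EZ_t|\ge x)\le2\exp(-x^2/(2t))$. The fraction with $\tau<m$ is therefore at most
\[
\sum_{t\ge1}2\exp\left[-(J-1)\eta/2-\eta^2t/8\right],
\]
which is at most $1/2$ for a suitable $J=J(\epsilon)$. When $\tau=m$, the initial state has been forgotten, so the same actions lead to the same $s_\tau$. Both integrands in Eq.~(\ref{stopped}) are nonnegative. Thus, its left-hand side is at least $(\max U-\min U)\,q\rho^m/(4\sqrt m)$. \qed
\end{pf}

\begin{thm}\label{upper}
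If $\sigma\ge\beta\min\{K_1\sqrt m\,\rho^{-m},(1-\gamma)^{-1}\}$, then All-C is the unique best response to every memory-$m$ strategy. In particular, it gives the only solution.
\end{thm}

\begin{pf}
A single deviation from All-C costs at least $\min(c_0,c_1)>\sigma$ immediately. It raises the later rewards by at most $\gamma\beta(\max U-\min U)$, which is at most $\sigma$ by Lemma~\ref{mixing} and $0\le U\le(1-\gamma)^{-1}$. \qed
\end{pf}

\subsection{Explicit solution \label{explicit}}

We now construct a solution for nearly the whole remaining range of $\sigma$. Its basic rule is that, once $(D,D)$ has occurred, the agents defect until $(D,D)$ occurs $k$ times in a row. By analogy with FH, we call it the Long Handshake (LH) strategy. As in Abreu's stick-and-carrot punishment \cite{Abreu}, an agent that refuses to defect only postpones the cost of the handshake, and it loses $\beta$ per step in the meantime.

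The difficulty is that, with finite memory, waiting can also end the defection, because exploration eventually makes the opponent's record look cooperative. We use a form of Page's cumulative-sum test \cite{Page} to delay this event for about $\rho^{-m}$ steps. When the event becomes more likely, we lower the cost of the handshake by a matching amount. This is done by lotteries that use the opponent's exploration as their randomness.

\subsubsection{Notation and parameters}

We record each joint action by a \emph{letter} $0$, $1$, or $2$, the number of agents choosing $D$. A strategy depending only on these letters is symmetric. For now, $s$ denotes a left-infinite sequence of letters, and $sz$ denotes $s$ followed by $z$.

Let $n$ be a large integer. If the last $n$ letters of $s$ contain a 2, we write
\[
s=s^{\circ}2^jv,
\]
where $2^j$ is the last maximal run of 2s and $v$ is a binary word, possibly empty. Otherwise, we put $j=0$ and let $v$ be the last $n$ letters. Let $\mu_C$ and $\mu_D$ be the laws of independent binary letters that equal 1 with probability $q$ and $p$, respectively. For a binary word $v$ with $n_0$ zeros and $n_1$ ones, put $\Lambda(v)=(2q)^{-n_0}(2p)^{-n_1}$. For one letter, $\Lambda$ has mean 1 under $\mu_D$, and $\log\Lambda$ has positive mean under $\mu_C$.

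For an integer $k\ge3$, define
\begin{equation}
V_0=\frac{p^{-k}-1}{pq},\qquad V_i=V_0-\frac{p^{-i}-1}{q}\quad(1\le i\le k).
\end{equation}
These numbers are the unique solution of
\begin{equation}
V_i=1+qV_0+pV_{i+1}\quad(0\le i<k),\qquad V_k=qV_0, \label{Vrec}
\end{equation}
and $V_1=V_0-1/p$. We fix any $k\geq3$ for which $V_0\ge\max(4/\eta^2,1/q^2)$. Asymptotic notation refers to $n\to\infty$, uniformly in $s$, with constants depending only on $\epsilon$ and $k$.

Let $d$, $\ell$, and $\ell_0$ be the least integers with $q^d\le\rho^n$, $p^{\ell}\le n^{-3}$, and $p^{\ell_0}\le u$, where
\begin{equation}
\omega=\frac{p^{k+1}qV_1(pq)^{\ell}}{n+1},\qquad u=\frac{\omega}{n}.
\end{equation}
Put $w=u^2(2q)^{\ell_0+1}$. Choose $\ell_1>\ell_0+1$ so that a binary word $v$ of length $\ell_1$ satisfies $w\Lambda(v)>1$ with probability at least $1-u$, when its first $\ell_0+1$ letters are arbitrary and the others follow $\mu_C$. By Hoeffding's inequality, we can take $\ell_1=O(\log n)$. Also, $\ell\le\ell_0=O(\log n)$, $\omega=O(n^{-7})$, and $\omega,u,w\ge n^{-O(1)}$. Finally, $d=\Theta(n)$, and $d\le n/2+1$ because $\rho^2\ge q$.

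\subsubsection{The test that ends defection}

Define
\begin{equation}
W(s)=\max\Big\{I(s),\ \max_{v'}\rho^n\Lambda(v')\Big\},
\end{equation}
where $v'$ runs over the suffixes of $v$, including the empty word, and $I$ is given as follows.
\begin{itemize}
\item If $j=0$, then $I=0$.
\item If $1\le j<k$, then $I=\infty$ when some prefix $v'$ of $v$, possibly $v$ itself, has $w\Lambda(v')>1$. Otherwise, $I=w\Lambda(v)$.
\item If $j\ge k$, then $I=\infty$ when $v$ starts with 0. Otherwise, $I=0$.
\end{itemize}
The agents will defect only when $W\le1$. Replacing a letter 0 by 1 never increases $W$.

For $s$ not ending with 2, append letters drawn from $\mu_D$. Let $F(s)$ be the probability that $W\le1$ at all times $0,\dots,n$, and let $g_t(s)$ be the probability that $W>2qu$ at time $t$. Then $F(s1)\ge F(s0)$, and $g_n$ does not depend on $s$.

\begin{lem}\label{test}
\begin{enumerate}
\item[(a)] Suppose that $s$ does not end with $2^k$. If $z\in\{0,1\}$ and $\Lambda(z)W(s)\le1$, then $W(sz)\le\max\{\Lambda(z)W(s),\rho^n\}$. Under $\mu_D$, the probability that $W$ exceeds $y\in(0,1]$ within $n$ steps is at most $(W(s)+n\rho^n)/y$.
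\item[(b)] We have $\omega ng_n=O(n^3\rho^n)$. If $s$ does not end with 2 and $W(s)\le1$, then
\[
0\le F(s)-pF(s1)-qF(s0)\le(n+1)\rho^n .
\]
\item[(c)] After $n$ letters drawn from $\mu_C$, we have $\Pr(W\le1)\le\rho^n$. If $W(s)=\infty$, the probability that $W\le1$ at some time within the next $m$ such letters is at most $mq^{-|v|}\rho^n$.
\end{enumerate}
\end{lem}

\begin{pf}
(a) The first claim follows from the definition. Let $M_0=W(s)$ and $M_t=\Lambda(z_t)M_{t-1}+\rho^n$, where $z_t$ are the appended letters. This is a submartingale with mean $W(s)+t\rho^n$, and it dominates $W$ as long as it stays at most $y$. Doob's maximal inequality gives the second claim.

(b) After $n$ letters drawn from $\mu_D$, $W$ is the maximum of $n+1$ variables of mean $\rho^n$. Both claims follow from Markov's inequality, since $pF(s1)+qF(s0)$ is the probability that $W\le1$ up to time $n+1$.

(c) For $|v|=n$, we have $\rho^n\Lambda(v)=(p/q)^{n/2-n_1}$. Hence, $W\le1$ requires $n_1\ge n/2$, which has probability at most $\rho^n$ by the Chernoff bound. The value $W=\infty$ persists until the last $n$ letters are binary, and conditioning on the $|v|$ given letters multiplies probabilities by at most $q^{-|v|}$. \qed
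\end{pf}

The reduction of the cost will be expressed through
\begin{equation}
\begin{aligned}
\Gamma&=\sum_{t=0}^{n-1}g_t,\qquad \psi=\sum_{t=0}^{n-1}(t+1)g_t,\qquad h=\sum_{t=0}^{n-1}h_t,\\
h_t(s)&=g_t(s)+(t+1)\left[\eta g_t(s1)+qg_t(s0)\right].
\end{aligned}
\end{equation}
Each $h_t$ is either 0 or in $[\eta q^{t+1},n+1]$, and $\psi\le n\Gamma$. Since $pg_t(s1)+qg_t(s0)=g_{t+1}(s)$, we have
\begin{equation}
h(s)=\Gamma(s)+\eta\psi(s1)+q\psi(s0)=\psi(s)-q\psi(s1)+ng_n . \label{h_identity}
\end{equation}

\subsubsection{The long pause}

A \emph{long pause} starts when $j\ge k$ and $v$ is empty. It stops if the next letter is 0, in which case $W=\infty$. If that letter is 1, the following $\ell$ letters are read as a binary integer $t$, and the pause lasts while
\[
|v|<L_t=1+5\ell+\min(t,d).
\]
At its end, $v$ consists of the letter 1, the $\ell$ letters of $t$, a lottery word of length $\min(t,d)+3\ell$, and a tail of length $\ell$. The end is \emph{winning} if $j=k$, $t<n$, the lottery word belongs to a set $\mathcal L_t(s^{\circ})$, and the tail is $0^{\ell}$.

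To define $\mathcal L_t(s)$, let $\nu_t\ge q^{\ell}$ be the $\mu_C$-probability of the letters of $t$, and put
\[
\theta_t=\frac{q^{\ell}h_t(s)}{(n+1)\nu_t}\le1 .
\]
If $\theta_t<q^{\min(t,d)+2\ell}$, the set is empty. Since a nonzero $\theta_t$ is at least $q^{t+2\ell}$, this happens only if $\theta_t\le\rho^n$. Otherwise, take $i$ with $q^{i+1}<\theta_t\le q^i$, and choose a subset of $\{0,1\}^{\ell}$ whose $\mu_C$-probability is within $p^{\ell}$ of $\theta_t/q^i$. Then $\mathcal L_t(s)$ consists of the words that begin with $1^i$ followed by a member of this subset. Under $\mu_C$, the probability of a winning end after $s2^k$ is therefore
\begin{equation}
qp^{\ell}\sum_{t<n}\nu_t\,\mu_C(\mathcal L_t(s))=\frac{\omega h(s)}{p^{k+1}V_1}\left(1+O(n^{-3})\right)+O(\rho^n). \label{win}
\end{equation}
During a long pause, and at its end if $v$ starts with 1,
\begin{equation}
W\le\rho^n(2q)^{-(1+5\ell+d)}\le2^{-d}n^{O(1)}\le u^2 . \label{Wlong}
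\end{equation}

\subsubsection{The short pause}

Suppose that $s$ does not end with 2 and $W(s)\le1$. We call $s$ \emph{cheap} if it is a winning end or if $W>1$ held one step earlier, and \emph{ordinary} otherwise. We call it \emph{flagged} if it is cheap, or ordinary with $W(s)>u$. The intended number of further defections after $s2$ is
\begin{equation}
X(s)=\begin{cases}0&(s\text{ cheap}),\\ \dfrac{V_0\left[\eta F(s1)+qF(s0)\right]-1-\omega h(s)}{p}&(s\text{ ordinary}).\end{cases} \label{X}
\end{equation}
By Lemma~\ref{test}(a),
\begin{equation}
F(s1)\ge1-\frac1{2p}-n\rho^n\ge\frac{\eta}{2}, \label{Flower}
\end{equation}
so $0\le X(s)\le V_1-\omega h(s)/p$. For flagged $s$, put $\tilde V(s)=V_2-\omega h(s)/p^2$ and distinguish two types:
\begin{equation}
\begin{aligned}
&\text{type 1:}&&X-\tilde V\le1/p+1/n,&&Y=X,\\
&\text{type 2:}&&X-\tilde V>1/p+1/n,&&Y=(X-1-p\tilde V)/q .
\end{aligned}\label{types}
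\end{equation}
Eq.~(\ref{Vrec}) gives $0\le Y\le V_0$ in both cases. Let $\mathcal G(s)$ be an initial segment of $\{0,1\}^{\ell_0}$, in lexicographic order with $0<1$, whose $\mu_C$-probability is within $u$ of $1-Y(s)/V_0$.

A \emph{short pause} occurs when $j=1$ and $s^{\circ}$ is flagged. It starts at $|v|=0$ for type 1 and at $|v|=1$ for type 2, and lasts while $|v|\le\ell_0$. If the letters of $v$ in positions $2,\dots,\ell_0+1$ form a word of $\mathcal G(s^{\circ})$, it is extended and lasts while $|v|<\ell_1$. During a short pause and at its end, $W$ is either at most 1 or infinite, and the infinite value persists under binary letters. Together with Eq.~(\ref{Wlong}), this shows that no state in a pause, and no end of a short pause, is cheap.

\subsubsection{The LH strategy}

The LH strategy chooses $D$ if and only if $W(s)\le1$ and $s$ is not in a pause. We call such $s$ a $D$-state and any other $s$ a $C$-state.

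This rule has finite memory. The function $W$ depends on the last $n+k$ letters, so $h_t$ depends on the last $n+k-t$ letters. In other words, a longer lottery needs a shorter part of the past. A winning end is thus recognized from $L_t+k+(n+k-t)\le n+2k+5\ell+1$ letters, and the action is determined by $n+2k+5\ell+\ell_1+1$ letters. Given $m$, we take the largest $n$ for which this number is at most $m$. Then $n=m-O(\log m)$.

\begin{thm}\label{lower}
Fix the game, $\epsilon$, $k$, and $\sigma_0\ge0$ with $\sigma_0+R-T>q(R-S)$. There are constants $K_2$ and $m_0$ such that, for $m\ge m_0$, the LH strategy gives a strict symmetric solution whenever
\begin{equation}
\sigma\ge\sigma_0\qquad\text{and}\qquad(1+\sigma)(\rho^m+1-\gamma)\le m^{-K_2}. \label{range}
\end{equation}
\end{thm}

The proof is given in \ref{values} and \ref{best_response}. Note that the strategy does not depend on the rewards or on $\gamma$. For $(R,T,S,P)=(3,2,1,0)$, the game simulated in Ref.~\cite{Komatsu}, one may take $\sigma_0=0$ for every $\epsilon$.

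\subsection{The critical additional reward}

\begin{thm}\label{main}
Fix the game and $\epsilon\in(0,1)$, and let $H=\min\{\rho^{-m},(1-\gamma)^{-1}\}$. There is a constant $K$ such that, whenever $H$ is sufficiently large,
\begin{equation}
\frac{H}{(\log H)^K}\le\sigma_c(m,\gamma)\le KH\sqrt{\log H}.
\end{equation}
In particular,
\begin{equation}
\log\sup_{\gamma<1}\sigma_c(m,\gamma)=\frac m2\log\frac1{\epsilon(2-\epsilon)}+O(\log m).
\end{equation}
\end{thm}

\begin{pf}
The upper bound follows from Theorem~\ref{upper}. For the lower bound, apply Theorem~\ref{lower} with $\sigma_0=R-S$ and memory $m'=\lfloor\log H/\log(1/\rho)\rfloor\le m$. Since $\rho^{m'}+1-\gamma\le(1+1/\rho)/H$, the value $\sigma=H/(\log H)^{K_2+1}$ satisfies Eq.~(\ref{range}) for large $H$. A solution with memory $m'$ is also one with memory $m$ if the older steps are ignored. \qed
\end{pf}

For example, at the final exploration rate $\epsilon=0.002$ of Ref.~\cite{Komatsu}, the base of the exponential growth is $1/\rho\approx15.8$.

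\section{Actual play and Q-learning \label{play}}

Eq.~(\ref{BellmanA}) includes the future exploration of the opponent but not that of the agent itself. This off-policy property is familiar from the cliff-walking example \cite{Sutton}. Under the LH strategy, each agent therefore expects that $(D,D)$ never occurs at a $C$-state, whereas it actually occurs with probability $q^2$. The consequence is as follows.

\begin{thm}\label{frequency}
Let both agents follow the LH strategy with $\epsilon$-greedy exploration. The long-run fraction of steps at which their greedy action is $C$ is at most $p^{2k}/q^2+o(1)$.
\end{thm}

\begin{pf}
The states form an irreducible Markov chain, which we take to be stationary. Suppose that $j<k$, $|v|\le\ell$, and the binary word between the last two runs of 2s has length at most $\ell$. Then $W(s)\le u^2$. Also, $s^{\circ}$ is not a winning end, and either $W(s^{\circ})=\infty$, or $W\le u^2$ both at $s^{\circ}$ and one step earlier. Thus, $s^{\circ}$ is not flagged, and $s$ is a $D$-state.

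Given the past, the next letter is 2 with probability $p^2$ or $q^2$. Hence, the above conditions fail with probability at most
\[
\sum_{i\ge0}p^{2k}(1-q^2)^i+\left[1+k(\ell+1)\right](1-q^2)^{\ell}=\frac{p^{2k}}{q^2}+o(1).
\]
\qed
\end{pf}

By taking $k$ and then $m$ large, this fraction becomes smaller than any given $\delta>0$. Let $\bar r_{ab}$ be the expected reward of A when the greedy actions are $(a,b)$ and both agents explore. The minimax reward of the game with exploration is $\bar r_{CD}=\bar r_{DD}+\eta c_1$, and All-C guarantees it against any opponent. The long-run reward of the LH strategy is at most $\bar r_{DD}+\delta\eta(\sigma+R-P)$. If $\delta<\min(R-T,S-P)/(R-P)$, it is below the minimax reward for every $\sigma$. It thus lies outside the range described by the folk theorem \cite{Fudenberg}.

Nevertheless, this solution can be the limit of learning. The next statement is a simple constant-exploration counterpart of the local stability result of Ref.~\cite{Ashkenazi}.

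\begin{lem}
Consider independent $\epsilon$-greedy Q-learning in which the learning rate of a state-action pair is $1/(1+i)$ when its visit count is $i$. For every strict solution and $\delta>0$, there are initial Q-functions, visit counts, and a state from which, with probability at least $1-\delta$, the agents keep the strategies of this solution forever and their Q-functions converge to it.
\end{lem}

\begin{pf}
First, let the agents act $\epsilon$-greedily according to the solution, regardless of the tables that they update. Each then performs Q-learning in a finite discounted Markov decision process. For every state-action pair, the learning rates have an infinite sum and a finite sum of squares. By the theorem of Watkins and Dayan \cite{Watkins}, both tables converge almost surely to the solution. By strictness, there is a time $t_0$ after which their greedy strategies always agree with the solution with probability at least $1-\delta$. Some realization at time $t_0$ has conditional probability at least $1-\delta$ for this event. Starting from it, the actual learning process coincides with the modified one on that event. \qed
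\end{pf}

\section{Summary \label{Summary}}

In this study, we determined the additional reward that makes All-C the only solution of the Bellman optimality equation for exploring agents. Exploration makes this reward finite uniformly in the discount factor, but it grows as $[\epsilon(2-\epsilon)]^{-m/2}$ with the memory length. Equivalently, a large reward $\sigma$ protects patient agents only up to the memory length
\[
m=\frac{2\log\sigma}{\log\left[1/(\epsilon(2-\epsilon))\right]}+O(\log\log\sigma).
\]
Within this narrow window, the worst solution changes from All-C to almost permanent mutual defection.

The results are asymptotic, and we did not optimize the constants or determine the polynomial factor. We also did not estimate how often Q-learning reaches the LH solution from a generic initial condition. The corresponding threshold for on-policy methods such as SARSA remains open.

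\appendix

\section{Values of the LH strategy \label{values}}

Throughout the appendices, we assume Eq.~(\ref{range}) and put
\[
e_0=\rho^n+1-\gamma,\qquad e_1=n^3e_0 .
\]
Since $m-n=O(\log m)$ and $u\ge n^{-O(1)}$, we can fix $K_2$ so large that
\begin{equation}
(1+\sigma)e_1\le u . \label{small}
\end{equation}
All estimates are uniform in $\sigma$ and $\gamma$.

We consider the process evaluated by Eq.~(\ref{BellmanA}): both agents follow LH, and only B explores. At a $D$-state, the next letter is 2 with probability $p$ and 1 otherwise. At a $C$-state, it follows $\mu_C$. Let $\tilde N(s)$ be the expected discounted number of visits to $D$-states starting from $s$. Let $\langle\cdot\rangle$ denote the average over $m$ letters drawn from $\mu_C$, and put $N=\tilde N-\langle\tilde N\rangle$.

\begin{lem}\label{relative}
We have $-O(e_1)\le N\le O(1)$ and
\begin{equation}
N(s)=\begin{cases}1+pN(s2)+qN(s1)+O(e_0)&(D\text{-state}),\\ pN(s0)+qN(s1)+O(e_0)&(C\text{-state}).\end{cases}\label{rec}
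\end{equation}
If $\tau$ is the time of the first visit to a $D$-state, then
\begin{equation}
N(s)=E\left[N(s_\tau)\mathbf 1_{\{\tau<m\}}\right]+O(e_1). \label{entry}
\end{equation}
\end{lem}

\begin{pf}
Let $M=1+\max|N|$, and let $\chi$ be the indicator of the $D$-states. The exact recursion is
\[
N(s)=\chi(s)-(1-\gamma)\langle\tilde N\rangle+\gamma E[N(s')].
\]
By Lemma~\ref{test}(c), $\langle\chi\rangle\le\rho^n$. Since $\langle N\rangle=0$ and $\mu_C$ is shift invariant, averaging gives $(1-\gamma)\langle\tilde N\rangle=O(\rho^nM)$. Thus, Eq.~(\ref{rec}) holds with error $O(e_0M)$.

Iterate it $m$ times. The letters follow $\mu_C$ until time $\tau$, so $|N(s)|=O(mM[\Pr(\tau<m)+e_0])$. The average of $\Pr(\tau<m)$ is at most $m\rho^n$. Hence, $\langle|N|\rangle=O(m^2e_0M)$.

Let $\zeta$ be the first time at which $m$ consecutive steps have been taken from $C$-states. From any $D$-state, at most $k$ letters 2 lead to a long pause or a short pause of type 1. In the former, $W$ becomes infinite with probability $p$. In the latter, $Y\le V_1$, so the pause is extended and ends with $W=\infty$ with probability at least $1-V_1/V_0-2u$. By Lemma~\ref{test}(c), the next $m$ states are then $C$-states with probability $1-o(1)$. These probabilities are bounded away from 0. Therefore, the expected number of visits to $D$-states before $\zeta$ is $O(1)$, and $E\zeta=O(m)$.

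The state $s_\zeta$ is a binary word. For every such word $x$, we have $\Pr(\zeta=t+m,\ s_\zeta=x)\le\Pr(\zeta>t)\mu_C(x)$. Hence, $E|N(s_\zeta)|\le E\zeta\,\langle|N|\rangle$. Iterating the recursion up to $\zeta$ gives
\[
N(s)=E\Big[\sum_{t<\zeta}\chi(s_t)\Big]+O(e_1M).
\]
Since $e_1=o(1)$, this implies $M=O(1)$, the lower bound on $N$, and Eq.~(\ref{rec}). Stopping at $\min(\tau,m)$ gives Eq.~(\ref{entry}), because $E[|N(s_m)|\mathbf 1_{\{\tau\ge m\}}]\le\langle|N|\rangle$. \qed
\end{pf}

In particular, Lemma~\ref{test}(c) and Eq.~(\ref{entry}) give
\begin{equation}
N(s)=O(u)\qquad\text{if }W(s)=\infty\text{ and }|v|\le\ell_1. \label{dead}
\end{equation}

\begin{lem}\label{val}
There are numbers $V_j^{\ast}=V_j+O(u)$, $1\le j\le k$, such that the following hold for every $s$ not ending with 2.
\begin{enumerate}
\item[(a)] If $2\le j\le k$, or if $j=1$ and $s$ is not flagged, then
\[
N(s2^j)=V_j^{\ast}-p^{-j}\omega h(s)\left(1+O(n^{-3})\right)+O(e_1).
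\]
\item[(b)] If $s$ is flagged, then $N(s2z)=Y(s)+O(u)$ for $z=0,1$.
\item[(c)] If $s$ is cheap or ordinary, then $N(s2)=X(s)+O(u)$.
\item[(d)] If $s$ is an ordinary $D$-state, then $N(s)=V_0F(s)-\omega\psi(s)+O(u)$. If, in addition, $W(s)\le u$, then
\[
N(s)=V_1^{\ast}+1/p-\omega\psi(s)\left(1+O(n^{-3})\right)+O(e_1).
\]
\end{enumerate}
\end{lem}

\begin{pf}
Two states have the same value of $N$ if they prescribe the same action after every continuation. Thus, all states ending with $2^{k+1}$ have a common value, which we call $V_k^{\ast}$. Likewise, the states $s2^j1$, with $s,j$ as in (a) and $j<k$, have a common value $N_f$. Define $V_j^{\ast}=1+qN_f+pV_{j+1}^{\ast}$ for $1\le j<k$, and $V_0^{\ast}=V_1^{\ast}+1/p$.

The long pauses after $s2^k$ and $s2^{k+1}$ lead to equal values except at winning ends. By Eqs.~(\ref{win}) and (\ref{rec}), we obtain the preliminary estimate
\begin{equation}
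N(s2^j)=V_j^{\ast}+O(\omega h(s)+e_1) \label{prelim}
\end{equation}
in the cases listed in (a). If $s$ is an ordinary $D$-state, so are all the states $s1^i$, and $W$ does not increase along them. Hence,
\begin{equation}
N(s)=\sum_{i\ge0}q^i\left[1+pN(s1^i2)\right]+O(e_0). \label{series}
\end{equation}

Call an ordinary $D$-state \emph{deep} if $W\le u^2$. At a deep state, Lemma~\ref{test}(a) gives $h=O(n^2u)$, so Eqs.~(\ref{prelim}) and (\ref{series}) give $N=V_0^{\ast}+O(u)$. This applies to $N_f$ and, by Eq.~(\ref{Wlong}), to the non-winning ends of a long pause starting with 1. Together with Eq.~(\ref{dead}), it gives $V_k^{\ast}=qV_0^{\ast}+O(u)$. The numbers $V_j^{\ast}$ thus satisfy the nonsingular system (\ref{Vrec}) up to $O(u)$. Therefore, $V_j^{\ast}=V_j+O(u)$, and
\begin{equation}
N(s)=V_0+O(u),\qquad N(s2)=V_1+O(u)\qquad(s\text{ deep}). \label{deep}
\end{equation}

A short pause that is not extended ends at a deep state, by the choice of $w$. This has probability $Y/V_0+O(u)$. An extended pause ends with $W=\infty$ with probability at least $1-u$. Eqs.~(\ref{dead}) and (\ref{deep}) now give (b).

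A cheap state has type 1 and $Y=0$, so $N(s2)=O(u)$ there. A winning end and the corresponding non-winning end differ only after the next letter 2. By Eqs.~(\ref{rec}) and (\ref{deep}), winning therefore lowers $N$ by $pV_1+O(u)$. Multiplying this by Eq.~(\ref{win}) proves (a) for $j=k$, and Eq.~(\ref{rec}) gives the other cases.

For (c), note that $\omega hn^{-3}=O(u)$. If $s$ has type 1, then $N(s2)=Y+O(u)$ by (b). If it has type 2, then $N(s2)=1+p\tilde V+qY+O(u)$ by (a) and (b). Both equal $X+O(u)$ by Eq.~(\ref{types}). If $s$ is not flagged, then $F(s0)$ and $F(s1)$ are $1-O(u)$ by Lemma~\ref{test}(a), and (c) follows from (a).

Finally, Lemma~\ref{test}(b) and Eq.~(\ref{h_identity}) show that, for ordinary $s$,
\[
1+pX(s)=V_0\left[F(s)-qF(s1)\right]-\omega\left[\psi(s)-q\psi(s1)\right]+O(e_1).
\]
Substituting (c) into Eq.~(\ref{series}) gives a telescoping sum and proves the first claim of (d). If $W(s)\le u$, none of the states $s1^i$ is flagged. We then substitute (a) instead and use $\sum_iq^ih(s1^i)=\psi(s)+ng_n/p$. \qed
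\end{pf}

\section{Optimal strategy against the LH strategy \label{best_response}}

The value of LH for agent A is a constant minus $(\beta+c_1)N$. Define
\begin{equation}
\begin{aligned}
\Delta_D(s)&=\eta N(s1)+qN(s0)-pN(s2),\\
\Delta_C(s)&=pN(s0)-\eta N(s1)-qN(s2).
\end{aligned}
\end{equation}
A single deviation is strictly unprofitable if and only if
\begin{equation}
\gamma\Delta_D>1-\frac{\beta}{\beta+c_1}\quad(D\text{-state}),\qquad \gamma\Delta_C<\frac{c_0}{\beta+c_1}\quad(C\text{-state}). \label{IC}
\end{equation}
If this holds at every state, the Q-function of LH satisfies Eq.~(\ref{BellmanA}) with unique maximizers.

By Eq.~(\ref{small}), $1-\gamma\le e_1=o(\beta/(\beta+c_1))$. Moreover,
\[
\frac{c_0}{\beta+c_1}-\frac qp=\frac{\eta\left[\sigma+R-T-q(R-S)\right]}{p(\beta+c_1)}
\]
has a positive lower bound on $\sigma\ge\sigma_0$. Hence, it suffices to prove
\begin{equation}
\Delta_D\ge1-O(e_1)\ \text{ at $D$-states},\qquad \Delta_C\le\frac qp+o(1)\ \text{ at $C$-states}. \label{goal}
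\end{equation}
The first four cases below cover all $D$-states, and the remaining four cover all $C$-states.

\subsection{The case of an ordinary $D$-state with $W>2qu$}

Here, $\Gamma(s)\ge g_0(s)=1$. Each of $s0$ and $s1$ is either an ordinary $D$-state or has $W>1$ and $F=0$. In both cases, Lemmas~\ref{relative} and \ref{val}(d) give $N\ge V_0F-\omega\psi-O(u)$ at that state. By Lemma~\ref{val}(c) and Eqs.~(\ref{h_identity}) and (\ref{X}),
\[
\Delta_D\ge1+\omega\Gamma(s)-O(u)\ge1,
\]
because $u=\omega/n$.

\subsection{The case of an ordinary $D$-state with $W\le2qu$}

Both $s0$ and $s1$ are ordinary $D$-states with $W\le u$. Lemma~\ref{val}(a),(d) and Eq.~(\ref{h_identity}) give
\[
\Delta_D=1+\omega\Gamma(s)+O\left(\omega h(s)n^{-3}+e_1\right).
\]
Since $h\le n\Gamma+ng_n$ and $\omega ng_n=O(e_1)$, this is at least $1-O(e_1)$.

\subsection{The case of a cheap state}

We have $N(s2)=O(u)$, and $s1$ is an ordinary $D$-state. Eq.~(\ref{Flower}) gives $\Delta_D\ge\eta^2V_0/2-o(1)\ge2-o(1)$. For later use, Eq.~(\ref{rec}) also gives
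\begin{equation}
N(s)\le1+qV_0+o(1). \label{cheapvalue}
\end{equation}

\subsection{The case of a $D$-state $s^{\circ}2^j$}

Here, $1\le j<k$. If $j\ge2$ or $s^{\circ}$ is not flagged, then $s0$ and $s1$ are deep. Thus,
\[
\Delta_D=p(V_0-V_{j+1})+o(1)\ge1+1/p-o(1).
\]
Otherwise, $j=1$ and $s^{\circ}$ has type 2. Then $\Delta_D=p(Y-\tilde V)+O(u)$, where $Y$ and $\tilde V$ are evaluated at $s^{\circ}$. Eq.~(\ref{types}) gives $1+q(Y-\tilde V)>1/p+1/n$, so $\Delta_D>1+p/(qn)-O(u)>1$.

\subsection{The case $W>1$}

The state $s$ is not flagged, so $N(s2)=V_1+o(1)$. Along any binary continuation of $s$, the first state with $W\le1$ is cheap. It is therefore not in a pause and is the first $D$-state. Eqs.~(\ref{entry}) and (\ref{cheapvalue}) give $N(s0)\le1+qV_0+o(1)$. Hence,
\[
\Delta_C\le p(1+qV_0)-qV_1+o(1)=\frac qp+p-q^2V_0+o(1)\le\frac qp+o(1).
\]

\subsection{The case of a long pause}

If $v$ is empty, then $N(s0)=o(1)$ by Eq.~(\ref{dead}), so $\Delta_C\le o(1)$. Otherwise, $s$ is not flagged by Eq.~(\ref{Wlong}), and $N(s2)=V_1+o(1)$. For $z=0,1$, the proof of Lemma~\ref{val} shows that
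\[
N(sz)=V_0-pV_1\Pr(\text{winning end}\mid sz)+o(1).
\]
For $z=1$, this probability is at most $p^{\ell}$ if the letter precedes the tail and is 0 if it belongs to the tail. Thus, $N(s1)=V_0+o(1)$ and $N(s0)\le V_0+o(1)$. It follows that $\Delta_C\le q(V_0-V_1)+o(1)=q/p+o(1)$.

\subsection{The case of a short pause with empty $v$}

The state $s^{\circ}$ has type 1. Lemma~\ref{val}(a),(b) and Eq.~(\ref{types}) give
\[
\Delta_C=q\left[X(s^{\circ})-\tilde V(s^{\circ})\right]+o(1)\le\frac qp+o(1).
\]

\subsection{The case of a short pause with nonempty $v$ and $W\le1$}

The end $s_{\mathrm{end}}$ of the pause is an ordinary $D$-state or has $W=\infty$. By Lemma~\ref{val}(d) and Eq.~(\ref{dead}),
\[
N(sz)=V_0E\left[F(s_{\mathrm{end}})\mid sz\right]+o(1)\qquad(z=0,1),
\]
where the later letters follow $\mu_C$.

Compare $s0$ and $s1$ using the same later letters. Because $\mathcal G(s^{\circ})$ is an initial segment, replacing 0 by 1 either leaves the length of the pause unchanged or cancels its extension. In the first case, $F(s_{\mathrm{end}})$ does not decrease. In the second, it becomes $1-o(1)$. Hence, $N(s1)\ge N(s0)-o(1)$, and
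\begin{equation}
\Delta_C\le q\left[N(s0)-N(s2)\right]+o(1). \label{last}
\end{equation}

During the pause, $F$ is a supermartingale under $\mu_C$. Indeed, at a state $x$ with $W(x)\le1$, monotonicity and Lemma~\ref{test}(b) give
\[
pF(x0)+qF(x1)\le pF(x1)+qF(x0)\le F(x),
\]
and $F$ remains 0 once $W=\infty$. Therefore, $N(s0)\le V_0F(s0)+o(1)$. On the other hand, $s$ is ordinary, so Lemma~\ref{val}(c) and Eq.~(\ref{X}) give $N(s2)\ge V_0F(s0)-1/p-o(1)$. Substituting both bounds into Eq.~(\ref{last}) yields $\Delta_C\le q/p+o(1)$.

This establishes Eq.~(\ref{goal}) at every state and completes the proof of Theorem~\ref{lower}. \qed

\begin{thebibliography}{99}
\bibitem{Komatsu} H.~Komatsu, Symmetric solution of the Bellman optimality equation for repeated harmony game, arXiv:2609.16289 (2026).
\bibitem{Usui} Y.~Usui, M.~Ueda, Symmetric equilibrium of multi-agent reinforcement learning in repeated prisoner's dilemma, Appl. Math. Comput. 409 (2021) 126370.
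\bibitem{MeylahnJanssen} J.~M.~Meylahn, L.~Janssen, Limiting dynamics for Q-learning with memory one in symmetric two-player, two-action games, Complexity (2022), arXiv:2107.13995.
\bibitem{Ueda} M.~Ueda, Memory-two strategies forming symmetric mutual reinforcement learning equilibrium in repeated prisoners' dilemma game, Appl. Math. Comput. 444 (2023) 127819.
\bibitem{Barfuss} W.~Barfuss, J.~M.~Meylahn, Intrinsic fluctuations of reinforcement learning promote cooperation, Sci. Rep. 13 (2023) 1309.
\bibitem{MeylahnSchaefer} J.~M.~Meylahn, M.~Sch\"afer, Equilibrium stability as a driver of cooperation among Q-learners, arXiv:2607.13607 (2026).
\bibitem{Horner} J.~H\"orner, W.~Olszewski, How robust is the folk theorem?, Q. J. Econ. 124 (2009) 1773--1814.
\bibitem{Barlo} M.~Barlo, G.~Carmona, H.~Sabourian, Bounded memory folk theorem, J. Econ. Theory 163 (2016) 728--774.
\bibitem{Ashkenazi} G.~Ashkenazi-Golan, D.~Mergoni Cecchelli, E.~Plumb, C.~Possnig, The bounds of algorithmic collusion: Q-learning, gradient learning, and the folk theorem, arXiv:2411.12725.
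\bibitem{Cole} H.~L.~Cole, N.~R.~Kocherlakota, Finite memory and imperfect monitoring, Games Econ. Behav. 53 (2005) 59--72.
\bibitem{Sivachandran} K.~Sivachandran, R.~Paleja, Mitigating retaliatory algorithmic collusion in repeated games, arXiv:2609.20548 (2026).
\bibitem{Chernoff} H.~Chernoff, A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations, Ann. Math. Stat. 23 (1952) 493--507.
\bibitem{Blackwell} D.~Blackwell, Equivalent comparisons of experiments, Ann. Math. Stat. 24 (1953) 265--272.
\bibitem{Hoeffding} W.~Hoeffding, Probability inequalities for sums of bounded random variables, J. Am. Stat. Assoc. 58 (1963) 13--30.
\bibitem{Abreu} D.~Abreu, Extremal equilibria of oligopolistic supergames, J. Econ. Theory 39 (1986) 191--225.
\bibitem{Page} E.~S.~Page, Continuous inspection schemes, Biometrika 41 (1954) 100--115.
\bibitem{Sutton} R.~S.~Sutton, A.~G.~Barto, Reinforcement Learning: An Introduction, 2nd ed., MIT Press, 2018.
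\bibitem{Fudenberg} D.~Fudenberg, E.~Maskin, The folk theorem in repeated games with discounting or with incomplete information, Econometrica 54 (1986) 533--554.
\bibitem{Watkins} C.~J.~C.~H.~Watkins, P.~Dayan, Q-learning, Mach. Learn. 8 (1992) 279--292.
\end{thebibliography}

\end{document}
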